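# Local Convergence of Model-based Lower Bound Optimization by Counting Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2019) proved that a meta-algorithm for model-based reinforcement learning (RL) improves the expected reward monotonically, and that the reward converges to that of a local maximum. This paper gives a simpler proof of their theorem. We cover the policy class by $N$ sets whose diameter is at most the trust-region radius, and observe that the iterates in any one set have at most two different values. The proof uses no subsequence, no limit policy, no continuity of the value function, and no argument by contradiction. It also yields more: the reward is eventually constant, and all but at most $2N-1$ iterations start from an exact local maximum. The reward increases strictly at most $2N-1$ times, and this number is attained.

## 1 Introduction

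Model-based RL learns a dynamical model from observed transitions and plans with it, in the hope of saving interactions with the environment. Because the learned model is imperfect, a policy that looks better in the model may be worse in reality. Can such a method be made to improve at every iteration? If so, where does it end up?

Luo et al. (2019, Theorem 3.1) answer both questions for a meta-algorithm that maximizes a lower bound on the true value over the model and the policy together, within a trust region. The true value never decreases, and it tends to the value of a locally optimal policy.

Their proof of the second claim has four steps:

1. Extract a convergent subsequence of policies.
2. Pass to the limit in the value, which tacitly requires upper semicontinuity.
3. Suppose that a policy near the limit is better, and place it in the trust region of an iterate.
4. Contradict the optimality of the next iterate.

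The shortest related argument we know is due to Arias-Castro and Qiao (2022, Lemma 3.1), for hill-climbing on a density. It proves finite termination, and it also begins with steps 1 and 2.

We replace all four steps by one observation. Write $V$ for the true value. If a later iterate $\pi_j$ lies in the trust region of $\pi_i$, then

$$V(\pi_{i+1})\le V(\pi_j)\le V(\pi_{i+1}).$$

The left inequality holds because $\pi_j$ comes later. The right one holds because $\pi_j$ was already a candidate when $\pi_{i+1}$ was chosen. Hence every return to a small set has the same value, and a run in a compact class takes only finitely many values.

The monotonicity half of our proof is the inequality of Luo et al. The simplification is in the convergence half. The complete proof is in Section 3. Section 4 discusses the hypotheses and is not needed for it.

## 2 Notations and Preliminaries

Fix a state space $\mathcal S$, an action space $\mathcal A$, a reward $R$, a discount factor $\gamma\in(0,1)$ and an initial state distribution. Let $\Pi$ be a family of policies, $\mathcal M$ a family of dynamical models, and $M^\star$ the true model. Running $\pi$ on $M$ earns

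$$V^{\pi,M}=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(S_t,A_t)\Big].$$

We abbreviate $V(\pi)=V^{\pi,M^\star}$. We use only that these quantities are real numbers.

Fix a radius $\delta>0$ and a closeness measure $d$ on $\Pi$ with $d(\pi,\pi)=0$. The *trust region* of $\pi'$ is $\{\pi\in\Pi:d(\pi,\pi')\le\delta\}$.

**Definition 2.1.** A *cell* is a set $U\subseteq\Pi$ such that $d(\pi,\pi')\le\delta$ for all $\pi,\pi'\in U$. A policy is a *$\delta$-local maximum* if it maximizes $V$ over its own trust region.

The proof of Luo et al. relies on two conventions that their statement leaves implicit.

First, it treats $d$ as a metric. We assume only that **every policy has a neighborhood that is a cell**. For a metric, the ball of radius $\delta/2$ is such a neighborhood. A trust region contains every cell that contains its center, so a $\delta$-local maximum is a local maximum in the usual sense.

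Second, it invokes **compactness** for the convergence claim, which is false without some such assumption (Example 4.2). By the definition of compactness, a compact $\Pi$ is covered by finitely many cells.

## 3 Algorithmic Framework

The framework of Luo et al. takes as input a discrepancy bound $D$. For all $\pi,\pi_{\rm ref}\in\Pi$ and $M\in\mathcal M$, it must give a valid lower bound inside the trust region,

$$V^{\pi,M}-D_{\pi_{\rm ref}}(M,\pi)\le V(\pi)\qquad\text{whenever } d(\pi,\pi_{\rm ref})\le\delta,\tag{R1}$$

and it must vanish at the true model,

$$D_{\pi_{\rm ref}}(M^\star,\pi)=0.\tag{R2}$$

Their third requirement, (R3), concerns estimating $D$ from samples and is not a hypothesis of the theorem.

> **Algorithm 1** (the meta-algorithm of Luo et al.)
>
> **Input:** a policy $\pi_0\in\Pi$.
>
> **For** $k=0,1,2,\dots$: let $(\pi_{k+1},M_{k+1})$ be any maximizer of
> $$L_k(\pi,M):=V^{\pi,M}-D_{\pi_k}(M,\pi)$$
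> over $\pi\in\Pi$ and $M\in\mathcal M$, subject to $d(\pi,\pi_k)\le\delta$.

Ties may be broken arbitrarily. The following is Theorem 3.1 of Luo et al., with a stronger convergence claim.

**Theorem 3.1.** *Assume that $M^\star\in\mathcal M$, that (R1) and (R2) hold, and that the maximum in Algorithm 1 is attained at every iteration. Then*

$$V(\pi_0)\le V(\pi_1)\le V(\pi_2)\le\cdots.\tag{3.1}$$

*Assume further that $\Pi$ is compact, or more generally that finitely many cells cover it, and let $N$ be the number of cells in a finite cover. Then, for all but at most $2N-1$ indices $k$, we have $V(\pi_{k+1})=V(\pi_k)$ and $\pi_k$ is a $\delta$-local maximum. In particular, $V$ has a local maximum $\bar\pi$ in $\Pi$ such that $V(\pi_k)=V(\bar\pi)$ for all large $k$.*

*Proof of Theorem 3.1.* Let $d(\pi,\pi_k)\le\delta$. The pair $(\pi,M^\star)$ is feasible at iteration $k$, so (R2), optimality and (R1) give, in this order,

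$$V(\pi)=L_k(\pi,M^\star)\le L_k(\pi_{k+1},M_{k+1})\le V(\pi_{k+1}).\tag{3.2}$$

Taking $\pi=\pi_k$ proves (3.1).

Let $\pi_i$ be the first iterate in some cell, and let $\pi_j$, $j>i$, be any later iterate in that cell. Then $d(\pi_j,\pi_i)\le\delta$, so (3.1) and (3.2) give

$$V(\pi_{i+1})\le V(\pi_j)\le V(\pi_{i+1}).\tag{3.3}$$

Thus the iterates in each cell have at most two values. The non-decreasing sequence $V(\pi_k)$ therefore takes at most $2N$ values, and $V(\pi_{k+1})=V(\pi_k)$ for all but at most $2N-1$ indices $k$. Whenever this equality holds, (3.2) says that $\pi_k$ is a $\delta$-local maximum. Take $\bar\pi$ to be any iterate after all the exceptional indices. $\square$

**Remark 3.2 (limit policies).** One might read "compactness" in the original proof as saying only that a subsequence of the iterates converges to some $\pi_\infty\in\Pi$. The same argument covers this reading. A cell $U$ that is a neighborhood of $\pi_\infty$ is visited infinitely often. By (3.3), infinitely many terms of the monotone sequence $V(\pi_k)$ equal one number $v$. So the sequence is eventually $v$, and by (3.2) every late iterate is a $\delta$-local maximum.

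We also recover the particular local maximum exhibited by Luo et al. By (3.2), $V\le v$ on $U$. If $V$ is upper semicontinuous, as their proof requires, then $V(\pi_\infty)\ge v$. Hence $\pi_\infty$ is a local maximum with value $v$.

**Remark 3.3 (ties).** The theorem shows that one of $\pi_0,\dots,\pi_{2N-1}$ is a $\delta$-local maximum. It does not bound the time of the last improvement. With arbitrary tie-breaking, a run may wander along a plateau for a long time before it finds an exit.

## 4 Covers of the Policy Class

In this section we check the covering hypothesis for a closeness measure used by Luo et al., and then show where Theorem 3.1 is tight.

### 4.1 KL-based closeness

Luo et al. instantiate their framework with

$$d^{\rm KL}(\pi,\pi')=\mathbb E_{S\sim\rho^\pi}\big[KL(\pi(\cdot|S),\pi'(\cdot|S))^{1/2}\big],$$

where $\rho^\pi$ is the discounted state distribution of $\pi$ on $M^\star$. This is not a metric in general, but Theorem 3.1 does not require one.

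**Proposition 4.1.** *Let $\mathcal S$ and $\Theta$ be compact subsets of Euclidean spaces. For $\theta\in\Theta$, let $\pi_\theta(\cdot|s)$ be Gaussian, with mean and positive definite covariance depending continuously on $(\theta,s)$. Then every $\theta$ has a neighborhood whose policies form a cell for $d^{\rm KL}$. Consequently, finitely many cells cover $\{\pi_\theta:\theta\in\Theta\}$.*

*Proof.* The KL divergence between non-degenerate Gaussians is continuous in their means and covariances. Since $\mathcal S$ is compact,

$$h(\theta,\theta')=\max_{s\in\mathcal S}KL(\pi_\theta(\cdot|s),\pi_{\theta'}(\cdot|s))^{1/2}$$

is continuous. It vanishes on the diagonal, so each $\theta$ has an open neighborhood $W$ with $h<\delta$ on $W\times W$. Since $d^{\rm KL}(\pi_\theta,\pi_{\theta'})\le h(\theta,\theta')$, the policies with parameters in $W$ form a cell. Finitely many such $W$ cover $\Theta$. $\square$

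### 4.2 Tightness

All three examples have one state, an action set $\mathcal A\subseteq\mathbb R$, and reward $(1-\gamma)r(a)$. Policies are deterministic and identified with actions, so $V=r$. We take $\mathcal M=\{M^\star\}$, $D=0$, $d(a,a')=|a-a'|$ and $\delta=1$. Then (R1) and (R2) hold.

**Example 4.2 (compactness cannot simply be dropped).** Let $\mathcal A=\mathbb R$, $r=\arctan$ and $\pi_0=0$. Every iteration has a unique maximizer, and $\pi_k=k$. The values converge, but $V$ has no local maximum.

**Example 4.3 (the count is sharp).** Let $\mathcal A=\{1,\dots,2N\}$, $r(a)=a$ and $\pi_0=1$. The $N$ cells $\{2m-1,2m\}$ cover $\Pi$, and the value increases strictly $2N-1$ times.

**Example 4.4 (a limit policy can be the wrong choice).** Let $\mathcal A=[0,1]$, $r(0)=0$, and $r(a)=1$ for $a>0$. Then $\pi_k=1/(k+1)$ is a valid run, and Theorem 3.1 applies to it. Its only limit point is $0$, the unique global minimum. So a proof that takes $\bar\pi$ to be a limit point needs a continuity assumption, although the theorem itself does not.

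## 5 Additional Related Work

Monotone improvement from maximizing a tight lower bound is the principle behind majorize-minimize algorithms (see Jacobson and Fessler, 2007). In RL it underlies conservative policy iteration (Kakade and Langford, 2002) and TRPO (Schulman et al., 2015). The chain (3.2) is due to Luo et al. They use it twice in proving their Theorem 3.1, and again, with error terms, in their sample complexity bound.

By (3.2), each step of Algorithm 1 maximizes the true value over the trust region. In Euclidean space this iteration is known as Max Shift, and the closest earlier result to ours is Lemma 3.1 of Arias-Castro and Qiao (2022). They show that Max Shift on a smooth density, stopped when the value fails to increase, reaches a mode in finitely many steps. Finite termination of exact local search is therefore not new. Their proof compares the iterates with an accumulation point and uses continuity there. Ours compares the iterates only with each other, which removes both ingredients and gives an explicit count.

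The same iteration is studied in optimization as the ball oracle or ball-proximal method (Carmon et al., 2020; Gruntkowska et al., 2025; Richtárik and Li, 2026). The aim there is global optimality under convexity or related conditions. In a non-convex setting, Gruntkowska et al. (2026) use the fact that $x_{k+2}$ lies outside the ball around $x_k$ if it strictly improves on $x_{k+1}$. This is the contrapositive of (3.3) for $j=i+2$. They combine it with an alignment condition involving a global minimizer, where we use a finite cover.

## 6 Conclusions

The convergence theorem of Luo et al. follows from their improvement inequality and the fact that each cell contributes at most two values to a run. The argument requires no regularity of the value function, and it shows that the limiting value is reached after finitely many iterations.

Two limitations remain. The number $N$ is typically exponential in the number of policy parameters, so the count is not an efficiency guarantee. Also, we have not weakened (R1) and (R2). The February 2021 update of Luo et al. explains that these conflict with estimating $D$ from limited data, and Dong et al. (2021) develop a different algorithm in response. Inequality (3.2) shows how strong the two requirements are: together with $M^\star\in\mathcal M$, they make every step an exact local maximization of the unknown true value.
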